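\documentclass[12pt,a4paper]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Stochastic Synchronization of Genetic Oscillator Networks by the Ordinary Chain Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\bf Background}: Li, Chen and Aihara gave three matrix inequalities under which identical, linearly coupled genetic oscillators with slope-bounded regulation functions synchronize in the absence of noise, and attenuate additive white noise of square-integrable intensity by a prescribed factor $\gamma$. Their proof rests on It\^o calculus, as do the later proofs of related bounds known to us.

{\bf Results}: We prove this theorem, and the general criterion behind it, without It\^o calculus. When all the noise that is still to come is added to the state, the sum is differentiable in time. The ordinary chain rule then gives the deterministic dissipation plus one extra term, and that term has mean zero because future noise is independent of the present state. The noises of different cells may be correlated. If they are independent, $\gamma$ improves to $(1-1/N)\gamma$ for $N$ cells, and this factor is best possible.

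{\bf Conclusion}: The estimate needs only the mean, the variance and the independence from the past of the Wiener integral of a nonrandom function.
\end{abstract}

\section*{Background}

Coupled cellular clocks that receive different noises cannot be expected to agree exactly, so one asks how large their disagreement is compared with the noise. In \cite{LCA}, Li, Chen and Aihara answered this with a general sufficient condition, and deduced from it their main theorem, a test in terms of linear matrix inequalities (LMIs). Their argument has an algebraic half and a probabilistic half. The algebraic half combines the Lyapunov function of Wu and Chua \cite{WC,Wu} with the S-procedure \cite{Boyd}, as was done for noise-free genetic networks in \cite{LCA0}. The probabilistic half applies It\^o's formula, discards a stochastic integral whose integrand depends on the solution, and estimates the diffusion operator inside an auxiliary cost functional. Later mean-square bounds were obtained with similar tools. In \cite{PTS}, whose argument is the shortest of this kind that we know, contracting systems and networks are treated through the diffusion operator and Dynkin's formula; in \cite{AS}, the same is done for networks with noisy couplings. Such arguments can be written briefly, but they depend on the It\^o integral of a random integrand, on its martingale property and on It\^o's formula.

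This paper gives a proof that uses none of these three. The whole probabilistic half is replaced by one ordinary differentiation, equation (\ref{chain}) below, followed by taking a mean. The algebraic half is that of \cite{LCA,WC,LCA0}; we claim nothing new there, and include it so that the proof is complete. The device we use has two classical relatives. One is the conversion of an equation with additive noise into a random ordinary differential equation by subtracting the past noise (see, e.g., \cite{DZ}). The other is the rule that, in an expected integral against an adapted process of finite variation, a martingale may be replaced by its terminal value \cite{DM}. Neither is assumed below, and we have not seen them applied to this theorem. Notations are collected in Appendix A, and the complete proof is in Appendices B and C.

\section*{Results}
\subsection*{Theoretical Results}

The network consists of $N\ge2$ oscillators with states $x_i\in\R^n$, governed by
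\begin{equation}\label{net}
dx_i=b_i(x)\,dt+v_i(t)\,dw_i,\qquad
b_i(x)=F(x_i)+\sum_{j=1}^N G_{ij}Dx_j .
\end{equation}
Here $F:\R^n\to\R^n$ is continuous, $D\in\R^{n\times n}$, and the coupling matrix $G\in\R^{N\times N}$ may be weighted and directed. The intensities $v_i\in L_2[0,\infty)$ are nonrandom and $\R^n$-valued. The $w_i$ are standard scalar Wiener processes for a common filtration, and need not be independent of one another.

Disagreement is measured by
\[
e(x)=\sum_{i<j}(-U_{ij})\,|x_i-x_j|^2,
\]
where $U\in\R^{N\times N}$ is symmetric and irreducible, has zero row sums, and satisfies $U_{ij}\le0$ for $i\ne j$. (Symmetry is tacit in \cite{LCA}, where it is needed to write the Lyapunov function as a sum over pairs.) The property to be proved is the following.

\medskip
\emph{Definition 1} \cite{LCA}: Network (\ref{net}) is \emph{stochastically synchronous with disturbance attenuation} $\gamma>0$, relative to $U$, if it has two properties.

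(a) When all $v_i$ vanish, $x_i(t)-x_j(t)\to0$ for all $i,j$ and every initial state.

(b) When $x_1(0)=\cdots=x_N(0)$ and the $v_i$ are not all zero in $L_2$,
\begin{equation}\label{goal}
\E\int_0^\infty e(x(t))\,dt<\gamma\sum_i\|v_i\|_2^2 .
\end{equation}

We begin with the general criterion. It is condition (3) of \cite{LCA}, written with $Q$ in place of the product $PT$ used there.

\medskip
\emph{Theorem 1}: Let $\gamma,\rho>0$, and let $P>0$ and $Q$ be $n\times n$ matrices. Suppose that for all $p\neq q$ in $\R^n$, with $d=p-q$,
\begin{equation}\label{node}
2d^TP\,[F(p)-F(q)]-2d^TQd+\frac{\rho}{\gamma}|d|^2<0,
\end{equation}
and that
\begin{equation}\label{coup}
(UG\otimes PD+U\otimes Q)+(UG\otimes PD+U\otimes Q)^T\le0,
\qquad U\otimes P\le\rho I .
\end{equation}
Then network (\ref{net}) is stochastically synchronous with disturbance attenuation $\gamma$.

\medskip
The proof is in Appendix B, and its idea is as follows. Let
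\[
r_i(t)=\int_t^\infty v_i(s)\,dw_i(s)
\]
be the noise that cell $i$ has yet to receive at time $t$. Whatever noise enters $x$ leaves $r$, so $x+r$ is differentiable, with derivative $b(x)$. Writing $\langle x,z\rangle=x^T(U\otimes P)z$ and $V(x)=\langle x,x\rangle$, we get
\begin{equation}\label{chain}
\frac{d}{dt}V(x+r)=2\langle x,b(x)\rangle+2\langle r,b(x)\rangle .
\end{equation}
The hypotheses make the first term at most $-(\rho/\gamma)e(x)$. The second pairs future noise with a function of the present state, so it averages to zero. The expected total error is therefore at most $\gamma/\rho$ times the mean of $V(x+r)$ at time zero. Had we subtracted the past noise instead, the derivative would be the same, but the two factors in the last term would be correlated.

For genetic oscillators the vector field has the Lur'e form
\begin{equation}\label{lure}
F(p)=Ap+B_1f(p)-B_2g(p)+c,
\end{equation}
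with $A,B_1,B_2\in\R^{n\times n}$ and $c\in\R^n$. The regulation functions $f$ and $g$ act coordinate by coordinate. As in \cite{LCA}, their slopes are assumed to satisfy
\begin{equation}\label{slope}
0\le\frac{f_l(s)-f_l(s')}{s-s'}\le k_{1l},\qquad
0\le\frac{g_l(s)-g_l(s')}{s-s'}\le k_{2l}
\end{equation}
for all real $s\ne s'$ and $l=1,\dots,n$. Put $K_1=\mathrm{diag}(k_{1l})$ and $K_2=\mathrm{diag}(k_{2l})$. The main theorem of \cite{LCA}, whose number we keep, reads as follows.

\medskip
\emph{Proposition 1}: Let $F$ satisfy (\ref{lure}) and (\ref{slope}), and let $\gamma>0$. Suppose that $P>0$, $Q\in\R^{n\times n}$, diagonal matrices $\Lambda_1,\Lambda_2>0$ and a number $\rho>0$ satisfy (\ref{coup}) and
\begin{equation}\label{lmi}
M=\begin{bmatrix}
M_{11}&PB_1+K_1\Lambda_1&-PB_2+K_2\Lambda_2\\
B_1^TP+K_1\Lambda_1&-2\Lambda_1&0\\
-B_2^TP+K_2\Lambda_2&0&-2\Lambda_2
\end{bmatrix}<0,
\end{equation}
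where $M_{11}=PA+A^TP-Q-Q^T+(\rho/\gamma)I$. Then network (\ref{net}) is stochastically synchronous with disturbance attenuation $\gamma$.

\medskip
This follows from Theorem 1 by evaluating the quadratic form of $M$ at one vector; see Appendix C. Since the noise enters our estimate only through the random vector $r(0)$, a sharper bound can also be read off (Appendix D).

\medskip
\emph{Corollary 1}: Under the hypotheses of Theorem 1 or of Proposition 1, let the $w_i$ be mutually independent. Then, for every nonrandom initial state,
\begin{equation}\label{sharp}
\begin{aligned}
\E\int_0^\infty e(x)\,dt
&\le\frac{\gamma}{\rho}\Big[V(x(0))+\sum_iU_{ii}\int_0^\infty v_i^TPv_i\,dt\Big]\\
&\le\frac{\gamma}{\rho}V(x(0))+\Big(1-\frac1N\Big)\gamma\sum_i\|v_i\|_2^2 .
\end{aligned}
\end{equation}

A factor $1-1/N$ is familiar from the removal of the network average from independent noises; it occurs, for instance, in \cite{AS}.

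\subsection*{An Example}

To see that the factor in (\ref{sharp}) cannot be lowered, we test it on an Ornstein--Uhlenbeck process, as is done for the bound in \cite{PTS}. Take harmonic oscillators with all-to-all coupling of strength $\kappa>0$:
\[
F(p)=Ap,\quad A=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad D=\kappa I,\quad
U=-G=I-\frac1N\mathbf{1}\mathbf{1}^T .
\]
Thus $f,g,c,B_1,B_2,K_1,K_2$ all vanish, and $U^2=U$. With $P=\Lambda_1=\Lambda_2=I$, $Q=\kappa I$ and $\rho=1$, conditions (\ref{coup}) and (\ref{lmi}) hold for every $\gamma>1/(2\kappa)$.

Let the noises be independent and the initial states equal. The vector $z=(U\otimes I)x$ satisfies $|z|^2=e(x)$ and
\[
z(t)=\sum_i\int_0^t (U\epsilon_i)\otimes\big[\exp\big((t-s)(A-\kappa I)\big)v_i(s)\big]\,dw_i(s).
\]
Since $|U\epsilon_i|^2=1-1/N$ and $\exp(tA)$ is a rotation,
\[
\E\,e(x(t))=\Big(1-\frac1N\Big)\sum_i\int_0^t\exp(-2\kappa(t-s))\,|v_i(s)|^2\,ds .
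\]
The integral of this over $t\ge0$ is $(1-1/N)(2\kappa)^{-1}\sum_i\|v_i\|_2^2$. Letting $\gamma$ decrease to $1/(2\kappa)$ shows that $1-1/N$ is optimal for each $N$.

\subsection*{Synthesis}

The design rule of \cite{LCA} is to make $\gamma$ as small as the LMIs allow. For independent noises of known intensities and equal nonrandom initial states, (\ref{sharp}) gives a finer objective. Take $\rho=\gamma$, so that both numbers disappear from (\ref{lmi}); the inequality $U\otimes P\le\rho I$ can then always be met by enlarging them. For fixed $U$, $G$ and $D$, one minimizes $\sum_iU_{ii}\int_0^\infty v_i^TPv_i\,dt$ subject to the two remaining LMIs. This quantity is linear in $P$, bounds the expected total error, and takes account of which cells and species the noise acts on.

\section*{Conclusion and Outlook}

We have proved both synchronization criteria of \cite{LCA} by the ordinary chain rule, including the noise-free convergence and the strict inequality on the infinite time interval. The proof applies to some other noises as well. Beyond the continuity of $r$, Appendix B needs only that $r(t)$ has conditional mean zero given the past, and that $\E|r(t)|^2\le\sum_i\|v_i\|_2^2$. Hence Theorem 1 and Proposition 1 also hold in two cases mentioned in \cite{LCA}. (I) Each cell may be driven by a standard vector Wiener process; $v_i$ is then a matrix, measured in the Frobenius norm. (II) The $v_i$ may depend on the state, provided that they are progressively measurable and $\E\int_0^\infty|v_i|^2dt$ is finite; this number then replaces $\|v_i\|_2^2$. In case (II) the It\^o integral is needed to define the model, and it supplies the two properties of $r$, but It\^o's formula is still not used.

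\section*{Appendices}

\emph{A. Notations}

We write $|\cdot|$ for the Euclidean norm, $\|v\|_2^2=\int_0^\infty|v|^2dt$, and $\otimes$ for the Kronecker product. Matrix inequalities compare symmetric matrices as quadratic forms. In $\R^N$, $\epsilon_i$ is the $i$th unit vector and $\mathbf 1$ is the vector of ones. The vectors $x,b,r\in\R^{Nn}$ are formed by stacking the $x_i,b_i,r_i$.

The filtration is denoted by $(\mathcal F_t)$: each $w_i$ is adapted to it, and its increments after time $t$ are independent of $\mathcal F_t$. A solution of (\ref{net}) is a continuous adapted process on $[0,\infty)$ with
\[
x_i(t)=x_i(0)+\int_0^tb_i(x(s))\,ds+\int_0^tv_i(s)\,dw_i(s).
\]
Our results hold for every solution. Under (\ref{lure}) and (\ref{slope}) the map $b$ is globally Lipschitz, so Picard iteration along each noise path gives exactly one.

As $v_i$ is nonrandom, $r_i(t)$ is a Wiener integral, that is, a mean-square limit of linear combinations of increments of $w_i$ after time $t$. In particular,
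\begin{equation}\label{wiener}
r_i(t)\text{ is independent of }\mathcal F_t,\qquad \E\,r_i(t)=0,\qquad
\E|r_i(t)|^2=\int_t^\infty|v_i|^2ds .
\end{equation}

\medskip
\noindent\emph{B. Proof of Theorem 1}

\emph{The drift.} For any $n\times n$ matrix $S$ and any $x,z\in\R^{Nn}$,
\begin{equation}\label{pairs}
x^T(U\otimes S)z=\sum_{i<j}(-U_{ij})(x_i-x_j)^TS(z_i-z_j),
\end{equation}
because $U$ is symmetric with zero row sums, so that $x_i^TSz_j$ has coefficient $U_{ij}$ on both sides. In particular $0\le V\le\lambda_{\max}(P)\,e$. Put $W(x)=-2\langle x,b(x)\rangle$. Sum (\ref{node}) over the pairs $(p,q)=(x_i,x_j)$, $i<j$, with weights $-U_{ij}\ge0$. By (\ref{pairs}) with $S=P$ and $S=Q$, and then by (\ref{coup}),
\begin{equation}\label{drift}
\frac{\rho}{\gamma}e(x)-W(x)\le2x^T(UG\otimes PD+U\otimes Q)x\le0,
\end{equation}
and the first inequality is strict if $e(x)>0$.

Without noise, $\dot V=-W\le-\rho V/(\gamma\lambda_{\max}(P))$, so $V(x(t))$ decays exponentially. By (\ref{pairs}), so does $x_i-x_j$ whenever $U_{ij}<0$. As $U$ is irreducible, such pairs connect all the cells. This proves (a).

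\emph{The noise.} By the definition of a solution,
\[
x(t)+r(t)=x(0)+r(0)+\int_0^tb(x(s))\,ds ,
\]
so (\ref{chain}) holds along each path. For $m>0$, let $\tau$ be the smaller of $m$ and the first time at which $|x(t)|\ge m$. Integrating (\ref{chain}) over $[0,\tau]$ and using $V\ge0$ gives
\[
\int_0^\tau W(x)\,dt\le V(x(0)+r(0))+2\int_0^m\big\langle r(t),\,1_{\{t<\tau\}}b(x(t))\big\rangle\,dt .
\]
The vector $1_{\{t<\tau\}}b(x(t))$ is $\mathcal F_t$-measurable and bounded by a constant. By (\ref{wiener}) and Fubini's theorem, the last integral has mean zero. Take expectations and let $m\to\infty$. Then $\tau\uparrow\infty$, and $W\ge0$ by (\ref{drift}), so monotone convergence gives
\begin{equation}\label{key}
\E\int_0^\infty W(x)\,dt\le\E\,V(x(0)+r(0)).
\end{equation}

If the initial states are equal, (\ref{pairs}) and (\ref{coup}) give $V(x(0)+r(0))=V(r(0))\le\rho|r(0)|^2$. Hence, by (\ref{drift}), (\ref{key}) and (\ref{wiener}),
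\[
\E\int_0^\infty e(x)\,dt\le\frac{\gamma}{\rho}\,\E\int_0^\infty W(x)\,dt\le\gamma\sum_i\|v_i\|_2^2<\infty .
\]
If the left side is zero, (\ref{goal}) holds because some $v_i$ is nonzero. Otherwise $e(x)>0$ on a set of times and paths of positive measure. There (\ref{drift}) is strict, so the first inequality above is strict. This proves (b). \hfill$\square$

\medskip
\noindent\emph{C. Proof of Proposition 1}

Let $d=p-q\ne0$, $\varphi=f(p)-f(q)$ and $\psi=g(p)-g(q)$, so that $F(p)-F(q)=Ad+B_1\varphi-B_2\psi$. The quadratic form of $M$ at $(d,\varphi,\psi)$ is negative, and it equals the left side of (\ref{node}) plus
\[
2\varphi^T\Lambda_1(K_1d-\varphi)+2\psi^T\Lambda_2(K_2d-\psi).
\]
By (\ref{slope}), $\varphi_l=\theta_ld_l$ with $0\le\theta_l\le k_{1l}$, so $\varphi_l(k_{1l}d_l-\varphi_l)=\theta_l(k_{1l}-\theta_l)d_l^2\ge0$. The same holds for $\psi$ with $k_{2l}$. Both added terms are thus nonnegative, so (\ref{node}) holds and Theorem 1 applies. \hfill$\square$

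\medskip
\noindent\emph{D. Proof of Corollary 1}

The $r_i(0)$ are now independent and centred, with covariances $\int_0^\infty v_iv_i^Tdt$. Therefore
\[
\E\,V(x(0)+r(0))=V(x(0))+\sum_iU_{ii}\int_0^\infty v_i^TPv_i\,dt,
\]
and the first inequality in (\ref{sharp}) follows from (\ref{drift}) and (\ref{key}). The vector $u=\epsilon_i-\mathbf 1/N$ has $u^TUu=U_{ii}$ and $|u|^2=1-1/N$. Evaluating $U\otimes P\le\rho I$ at $u\otimes v_i$ gives $U_{ii}\,v_i^TPv_i\le(1-1/N)\rho|v_i|^2$, which yields the second. \hfill$\square$

\end{document}
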